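\documentclass[10pt,journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\title{The Augustin Capacity Around Order One and\\ the Maximal Code Size of Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Memoryless channels with arbitrary input and output sets and finitely many additive cost constraints are considered; stationarity is not required. The constraints are assumed to be strictly feasible, and the R\'enyi radius of some order above one is assumed to grow at most logarithmically with the cost, both uniformly in time. Under these assumptions the largest size of a length $n$ code with average error probability $\epsilon$ is determined, up to a factor polynomial in $n$, by an extremum of the Augustin capacity over its order. The estimate is uniform for $\epsilon\in[1/n,1-1/n]$, and it extends to exponentially small error and success probabilities on a range of rates around the capacity. For stationary channels satisfying the assumptions, the Augustin capacity is shown to have one-sided derivatives at order one, and the channel dispersions are shown to be twice these derivatives. Strassen's second order expansion and the moderate deviations expansion are thereby established without symmetry, compactness, or uniqueness hypotheses. Noncoherent block fading channels are among the examples. If the growth assumption is weakened to finiteness, then the estimate can fail and the Augustin capacity can jump at order one. This answers a question of Nakibo\u{g}lu.
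\end{abstract}

\tableofcontents

\section{Introduction}
Let $M(n,\epsilon)$ be the largest number of messages that can be sent through $n$ uses of a memoryless channel with average error probability at most $\epsilon$. For a fixed $\epsilon$ and finite alphabets, Strassen's theorem \cite{strassen,hayashi,ppv} states that
\begin{equation}\label{eq:strassen}
\ln M(n,\epsilon)=nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)+o(\sqrt n),
\end{equation}
where $C$ is the capacity, $V_\epsilon$ is the dispersion, and $\Phi$ is the standard normal distribution function. When $\epsilon$ or $1-\epsilon$ decays exponentially, the relevant quantity is instead the Augustin capacity, as a function of its order. The theory of the exponential regime has been developed for arbitrary alphabets \cite{augustin,N,Nspb,Nmem}. To our knowledge, \eqref{eq:strassen} has been established for infinite output sets only for particular channels or under restrictive hypotheses.

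The difficulty lies in the converse. If all codewords are compared with the capacity achieving output distribution, then the bound is governed by the most favorable variance that any mixture of the useful letters can produce. The dispersion involves only the mixtures that achieve the capacity. For finite alphabets this gap is closed by sorting the codewords into polynomially many compositions. Infinite alphabets offer no such sorting.

We show that the Augustin centers, which form a family with a single parameter, can take the place of the compositions. Let $C_\alpha$ be the order $\alpha$ Augustin capacity of the whole block, and let $\eta=\frac12[\Phi^{-1}(\epsilon)]^2$. Under the feasibility and growth hypotheses of Assumption \ref{as}, we prove that
\begin{equation}\label{eq:intro}
\ln M(n,\epsilon)=O(\ln n)+
\begin{cases}
\sup_{0<\alpha<1}\ \big[C_\alpha-\tfrac{\alpha}{1-\alpha}\eta\big]&\epsilon\le 1/2\\[2pt]
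\inf_{\alpha>1}\ \big[C_\alpha+\tfrac{\alpha}{\alpha-1}\eta\big]&\epsilon>1/2
\end{cases}
\end{equation}
uniformly for $\epsilon\in[1/n,1-1/n]$, and also on the exponential range described in Theorem \ref{thm:main}. For stationary channels, \eqref{eq:strassen} is then a statement about the slope of the Augustin capacity at order one.

The behavior at order one was left open in \cite{N}. The discussion after \cite[Lemma 23]{N} asks whether a constrained Augustin capacity that is finite at some order above one must be continuous from the right at one. We show that it need not be, and that it has one-sided derivatives there under our hypotheses.

We fix the notation in \S\ref{sec:notation} and the model in \S\ref{sec:model}. In \S\ref{sec:previous} we compare the results with earlier work.

\subsection{Notational Conventions}\label{sec:notation}
We write $\PP(\X)$ for the finitely supported probability mass functions on a set $\X$, and $\PP(\Y)$ for the probability measures on a measurable space $\Y$. Inequalities between vectors are componentwise, $\one$ is the all ones vector, and $|v|$ is the sum of the entries of a non-negative vector $v$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. For $\eta,y\ge0$ we set
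\[
G(\eta)=\Phi(-\sqrt{2\eta}),\qquad
m(y)=e^{y^2/2}\Phi(-y)=\int_0^\infty e^{-yv}\Phi'(v)\,\dd v .
\]
Thus $G(\eta)=e^{-\eta}m(\sqrt{2\eta})$. The integral form shows that $m$ is decreasing, that $y\,m(y)$ is increasing, and that $\frac12e^{-y}\le m(y)\le\frac12$.

\subsection{Channel Model}\label{sec:model}
For $t=1,\dots,n$ we are given a channel $W_t:\X_t\to\PP(\Y_t)$ and a cost function $\rho_t:\X_t\to\mathbb R_{\ge0}^\ell$. The sets $\X_t$ and the measurable spaces $\Y_t$ are arbitrary. The word $x_1^n$ produces the output law $\bigotimes_tW_t(x_t)$, and it is \emph{admissible} if $\sum_t\rho_t(x_t)\le n\varrho$. A code of size $M$ consists of $M$ admissible words, not necessarily distinct, and $M$ disjoint measurable decoding sets. There is no feedback. We denote by $M(n,\epsilon)$ the supremum of the sizes of codes with average error probability at most $\epsilon$. Channels without constraints correspond to $\rho_t=0$ and $\varrho=1$.

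In the following, $D_\phi$ is the R\'enyi divergence, which is recalled in \S\ref{sec:prelim}.

\begin{assumption}\label{as}
There are $\phi>1$ and $a\ge1$ with the following properties.
\begin{enumerate}[(i)]
\item For each $t$ there is a $\bar q_t\in\PP(\Y_t)$ such that
\begin{equation}\label{eq:growth}
D_\phi(W_t(x)\|\bar q_t)\le a\ln(2+|\rho_t(x)|)\qquad\forall x\in\X_t .
\end{equation}
\item $|\varrho|\le a$, and there is a word $o_1^n$ with $|\rho_t(o_t)|\le a$ for all $t$ and $\sum_t\rho_t(o_t)\le n\varrho-\frac na\one$.
\end{enumerate}
\end{assumption}

\begin{definition}
A stationary model $(W,\rho,\varrho)$ is \emph{regular} if \eqref{eq:growth} holds for some $\phi>1$, $a$, and $\bar q$, and $\E_p[\rho]<\varrho$ in every component for some $p\in\PP(\X)$.
\end{definition}

A regular model satisfies Assumption \ref{as} for all large $n$, with parameters that do not depend on $n$: take for $o_1^n$ a word whose composition is close to $p$. Without constraints, regularity means only that the R\'enyi capacity of some order above one is finite.

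Throughout the paper we fix two orders and a margin,
\[
0<\alpha_0\le\tfrac12,\qquad 1<\beta<\phi,\qquad \kappa=\alpha_0\wedge\tfrac14\big(1-\tfrac\beta\phi\big).
\]
The letters $K,K_1,K_2$ denote positive constants that depend only on $\ell,\phi,a,\alpha_0,\beta$. The value of $K$ may change from one occurrence to the next, and $n$ is assumed to exceed such a constant.

\subsection{Previous Work and Main Contributions}\label{sec:previous}
\begin{enumerate}[{\bf I.}]
\item Theorem \ref{thm:main} establishes \eqref{eq:intro} under Assumption \ref{as}, with an error term that depends on the channel only through $\ell$, $\phi$, and $a$. The closest earlier results are the sphere packing bounds of Nakibo\u{g}lu \cite{Nspb,Nmem}, which refine those of Augustin \cite{augustin}. They cover general memoryless channels under a similar growth hypothesis. They lose a polynomial factor in the error probability, so they do not yield the second order term at a fixed $\epsilon$. The sharper bounds of \cite{Nref} concern the exponential regime and require constant composition or symmetry. The choice of an order for each codeword by continuity, and the mixing of centers of different orders, are due to Augustin. Here they are carried to orders arbitrarily close to one, with no loss in the error probability.

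\item Theorem \ref{thm:dispersion} proves \eqref{eq:strassen} and its moderate deviations counterpart for every regular model. Earlier results on \eqref{eq:strassen} include the following.
\begin{itemize}
\item Finite and Gaussian channels are treated in \cite{strassen,hayashi,ppv}.
\item Kostina and Verd\'u \cite{kv} treat finite channels with cost constraints. They also treat abstract alphabets when the law of the information density is the same for all words on the cost shell.
\item Tomamichel and Tan \cite{tt} allow any input set, but their net argument requires a finite dimensional output system. Recent extensions to further quantum channels are in \cite{sf}.
\item Coherent block fading and continuous time Poisson channels are treated in \cite{cp} and \cite{stk}. For noncoherent Rayleigh block fading, \cite{lkd} gives a normal approximation at high signal-to-noise ratio.
\end{itemize}
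Moderate deviations for finite and Gaussian channels are due to Altu\u{g} and Wagner \cite{aw} and to Polyanskiy and Verd\'u \cite{pv}.

\item Theorem \ref{thm:slope} identifies the one-sided derivatives of the Augustin capacity of a regular model at order one. For a fixed input distribution the derivative is given in \cite[Lemma 17]{N}. Our contribution is an expansion that is uniform over input distributions. Example \ref{ex:jump} answers the continuity question of \cite{N} in the negative.

\item The achievability proof uses a random code conditioned on several additive statistics, as in Gallager \cite[\S7.3]{gallager} and Scarlett, Martinez, and Guill\'en i F\`abregas \cite{smg}. We need the probability of the conditioning event to be polynomially large uniformly over all input distributions. Lemma \ref{lem:ensemble} obtains this from a fair division theorem.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}
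\subsection{The Augustin Information and Capacity}
For probability measures $w$ and $q$, with densities denoted by the same letters, the R\'enyi divergence and the tilted measure are
\[
D_\alpha(w\|q)=\tfrac1{\alpha-1}\ln\int w^\alpha q^{1-\alpha},\qquad
w_\alpha^q=e^{(1-\alpha)D_\alpha(w\|q)}w^\alpha q^{1-\alpha}.
\]
The Kullback-Leibler divergence is $D_1$, and $w_1^q=w$. For a channel $W$, put $D_\alpha(W\|q|p)=\sum_xp(x)D_\alpha(W(x)\|q)$, and let $W_\alpha^q(x)$ be the tilt of $W(x)$. The Augustin information and the cost constrained Augustin capacity are
\[
I_\alpha(p;W)=\inf_{q\in\PP(\Y)}D_\alpha(W\|q|p),\qquad
C_{\alpha,W,\varrho}=\sup_{p\in\PP(\X):\,\E_p[\rho]\le\varrho}I_\alpha(p;W).
\]
We abbreviate by $C_\alpha$ the Augustin capacity of the length $n$ product channel for the constraint $n\varrho$. Assumption \ref{as} and Jensen's inequality give $C_\phi\le Kn$.

We use the following facts. The numbers refer to \cite{N}.
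\begin{enumerate}[(F1)]
\item (Lemmas 1, 5, 8.) $D_\alpha(w\|q)$ is nondecreasing in $\alpha$ and convex in $q$. If $q\ge cv$ for a $c>0$, then $D_\alpha(w\|q)\le D_\alpha(w\|v)-\ln c$.
\item (Lemmas 10, 11.) For $\alpha\neq1$, $D_\alpha(w\|q)$ is the extremum over $v$ of $\frac\alpha{1-\alpha}D_1(v\|w)+D_1(v\|q)$. The extremum is an infimum if $\alpha<1$ and a supremum if $\alpha>1$. If the divergence is finite at an order above $\alpha$, then
\begin{equation}\label{eq:tilt}
D_1(w_\alpha^q\|q)=D_\alpha(w\|q)+\tfrac\alpha{\alpha-1}D_1(w_\alpha^q\|w).
\end{equation}
\item (Lemma 13.) The infimum defining $I_\alpha(p;W)$ is attained at a unique $q_{\alpha,p}$, the Augustin mean. It is equivalent to $q_{1,p}=\sum_xp(x)W(x)$, and
\begin{equation}\label{eq:fixed}
\sum\nolimits_xp(x)W_\alpha^{q_{\alpha,p}}(x)=q_{\alpha,p}.
\end{equation}
For $\alpha\ne1$, $I_\alpha(p;W)$ is the extremum over channels $U$ of $\frac\alpha{1-\alpha}D_1(U\|W|p)+I_1(p;U)$, in the same sense as in (F2). It is at most the entropy of $p$.
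\item (Lemmas 15, 17.) $I_\alpha(p;W)$ is concave in $p$, and it is continuous in $p$ on a finite input set. The function $(\alpha-1)I_\alpha(p;W)$ is convex and differentiable in $\alpha$, and
$(\alpha-1)^2\frac{\partial}{\partial\alpha}I_\alpha(p;W)=D_1(W_\alpha^{q_{\alpha,p}}\|W|p)$.
\item (Lemmas 14, 23.) $C_\alpha$ is the supremum of $\sum_tI_\alpha(p_t;W_t)$ subject to $\sum_t\E_{p_t}[\rho_t]\le n\varrho$. Hence $C_\alpha=nC_{\alpha,W,\varrho}$ in the stationary case. It is nondecreasing in $\alpha$, and it is continuous on $(0,1]$ and on $(1,\phi]$.
\item (Theorem 2 and Lemmas 29, 31, 32.) Under Assumption \ref{as}, for each $\alpha\le\phi$ the Augustin center is a product measure $\bigotimes_tq_t$, and $\sum_tD_\alpha(W_t(x_t)\|q_t)\le C_\alpha$ for every admissible word.
\end{enumerate}

\subsection{Tail Probabilities of Log-Likelihood Ratios}
The Chernoff bound estimates a tail probability by $e^{-h}$. We need to replace $e^{-h}$ by $G(h)$, in both directions, at the price of a small shift of the threshold. For the binomial law such bounds are given in \cite{zs}, and related one-sided bounds are in \cite{talagrand}. The version below requires no lower bound on the variance. Its proof combines Cram\'er's change of measure with the Berry-Esseen theorem. The proofs for this subsection are in Appendix \ref{app:tails}.

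\begin{lemma}\label{lem:sum}
Let $S$ be a finite sum of independent random variables. Suppose that $\Lambda(u)=\ln\E[e^{uS}]$ is finite on an open interval containing $[0,\theta]$. Under the law tilted by $e^{uS-\Lambda(u)}$, let $\sigma_u^2$ be the variance of $S$ and let $T_u$ be the sum of the third absolute central moments of the summands. Suppose that $b\ge1$, $n\ge 1$, and
\[
T_u\le b(\sigma_u^2\vee1),\qquad \sigma_u^2\le nb^2\qquad\forall u\in[0,\theta].
\]
Then, with $h=\theta\Lambda'(\theta)-\Lambda(\theta)$,
\begin{align}
\Prob[S>\Lambda'(\theta)+24b]&\le G(h)-\tfrac1{4\sqrt n}e^{-h-24b\theta},\label{eq:U}\\
\Prob[S\ge\Lambda'(\theta)-48b]&\ge G(h)+\tfrac1{4\sqrt n}e^{-h}.\label{eq:L}
\end{align}
\end{lemma}

A bound on a single divergence of order above one supplies the moments that Lemma \ref{lem:sum} requires.

\begin{lemma}\label{lem:moment}
Let $1+2\kappa\le\gamma\le\phi$, $D_\gamma(w\|q)\le d<\infty$, and $\xi=\ln\frac{\dd w}{\dd q}$. For all $u\in[\kappa,\gamma-\kappa]$,
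\[
\E_{w_u^q}\big[e^{\kappa|\xi|}\big]\le2e^{\phi d},\qquad \E_{w_u^q}\big[|\xi|^j\big]\le K(1+d)^j\quad(j=1,2,3).
\]
\end{lemma}

For product measures $w=\bigotimes_tw_t$ and $q=\bigotimes_tq_t$ we use the abbreviations
\begin{equation}\label{eq:abbr}
S=\ln\tfrac{\dd w}{\dd q},\qquad d_\alpha=D_\alpha(w\|q),\qquad h_\alpha=D_1(w_\alpha^q\|w),\qquad r_\alpha=D_1(w_\alpha^q\|q).
\end{equation}
The last three are sums over $t$. The mean of $S$ under $w_\alpha^q$ is $r_\alpha-h_\alpha$.

\begin{lemma}\label{lem:quantile}
Let $1+2\kappa\le\gamma\le\phi$. Suppose that $w$ and $q$ have at most $n$ factors and that $D_\gamma(w_t\|q_t)\le K_1\ln n$ for all $t$. Let $\alpha\in[\kappa,\gamma-\kappa]$, and let $\varsigma\in\{-1,1\}$ satisfy $\varsigma(\alpha-1)\ge0$. Then there is a $K_2$, depending only on $K_1,\kappa,\phi$, such that
\begin{align}
w\big[\varsigma(S-d_\alpha-\tfrac\eta{\alpha-1})>K_2\ln n\big]&\le G(\eta)-n^{-K_2}e^{-\eta}&&\text{if }\alpha\ne1\text{ and }0\le\eta\le n^2,\label{eq:qU}\\
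w\big[\varsigma(S-r_\alpha+h_\alpha)\ge-K_2\ln n\big]&\ge G(h_\alpha)+n^{-K_2}e^{-h_\alpha}.\label{eq:qL}
\end{align}
\end{lemma}

\section{The Augustin Capacity Around Order One}\label{sec:one}
This section concerns a single channel $W$ and a cost function $\rho$ satisfying \eqref{eq:growth}. In \S\ref{sec:mean} we show that every Augustin mean inherits the tail behavior of $\bar q$. In \S\ref{sec:slope} we use this to differentiate the Augustin capacity at order one. The proofs are in Appendix \ref{app:one}.

\subsection{Divergences from the Augustin Mean}\label{sec:mean}
\begin{lemma}\label{lem:mean}
Let $p\in\PP(\X)$, $\alpha\in[\frac12,\beta]$, $\gamma=1+\alpha(1-\frac1\phi)$, and $\Delta(x)=D_\gamma(W(x)\|q_{\alpha,p})$. Then $1+2\kappa\le\gamma\le\phi$, $\alpha\le\gamma-\kappa$, and
\[
\E_p\big[e^{\Delta/(2+2a)}\big]\le2+\E_p[|\rho|].
\]
\end{lemma}
The bound does not depend on the size of the support of $p$ or on its smallest mass. This is what allows us to work with nearly optimal input distributions when optimal ones do not exist.

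\subsection{The One-Sided Derivatives}\label{sec:slope}
The conditional information variance is
\[
V(p;W)=\sum\nolimits_xp(x)\,\mathrm{Var}_{W(x)}\Big[\ln\tfrac{\dd W(x)}{\dd q_{1,p}}\Big].
\]

\begin{lemma}\label{lem:expansion}
For all $p\in\PP(\X)$ we have $V(p;W)\le K(1+\E_p[|\rho|])$ and
\[
\big|I_\alpha(p;W)-I_1(p;W)-\tfrac{\alpha-1}2V(p;W)\big|\le K(\alpha-1)^2(1+\E_p[|\rho|])\qquad\text{if }|\alpha-1|\le\tfrac\kappa2 .
\]
\end{lemma}
By Lemma \ref{lem:expansion} and (F5), $C_\alpha$ is continuous on all of $(0,\phi]$ under Assumption \ref{as}.

\begin{definition}
Let $\mathcal A_\delta$ be the set of $p\in\PP(\X)$ with $\E_p[\rho]\le\varrho$ and $I_1(p;W)\ge C_{1,W,\varrho}-\delta$. We define
\[
V_-=\lim_{\delta\downarrow0}\ \inf_{p\in\mathcal A_\delta}V(p;W),\qquad
V_+=\lim_{\delta\downarrow0}\ \sup_{p\in\mathcal A_\delta}V(p;W),
\]
and we set $V_\epsilon=V_-$ for $\epsilon\le\frac12$ and $V_\epsilon=V_+$ for $\epsilon>\frac12$.
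\end{definition}

\begin{theorem}\label{thm:slope}
For a regular model, $V_-$ and $V_+$ are finite. The left and right derivatives of $C_{\alpha,W,\varrho}$ at $\alpha=1$ exist, and they equal $V_-/2$ and $V_+/2$, respectively.
\end{theorem}

\section{The Maximal Code Size}\label{sec:size}
We now return to the product channel of \S\ref{sec:model}. We state the main theorem in \S\ref{sec:main}, describe the code ensemble behind it in \S\ref{sec:ensemble}, and specialize to stationary channels in \S\ref{sec:dispersion}. The proofs are in Appendix \ref{app:size}.

\subsection{An Estimate up to a Polynomial Factor}\label{sec:main}
\begin{definition}
For $\epsilon\in(0,1)$ let $\eta=\frac12[\Phi^{-1}(\epsilon)]^2$, so that $G(\eta)=\epsilon\wedge(1-\epsilon)$. We define
\[
\psi_\alpha=C_\alpha+\tfrac\alpha{\alpha-1}\eta\quad(\alpha\ne1),\qquad
\Psi=\begin{cases}\sup_{0<\alpha<1}\psi_\alpha&\epsilon\le1/2\\ \inf_{\alpha>1}\psi_\alpha&\epsilon>1/2.\end{cases}
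\]
\end{definition}
In the stationary case, $\Psi/n$ is the inverse of the sphere packing exponent or of the strong converse exponent, evaluated at $\eta/n$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as} hold, and let $0<\alpha_0\le\frac12$ and $1<\beta<\phi$. There is a $K$, depending only on $\ell,\phi,a,\alpha_0,\beta$, such that the following hold for $n\ge K$ and $e^{-n^2}\le\epsilon\le1-e^{-n^2}$.
\begin{enumerate}[(a)]
\item If $\epsilon\le\frac12$, then
\[
\sup_{1/2\le\alpha<1}\psi_\alpha-K\ln n\ \le\ \ln M(n,\epsilon)\ \le\ (\Psi\vee C_{\alpha_0})+K\ln n .
\]
\item If $\epsilon>\frac12$, then
\[
(\Psi\wedge C_\beta)-K\ln n\ \le\ \ln M(n,\epsilon)\ \le\ \inf_{1<\alpha\le\beta}\psi_\alpha+K\ln n .
\]
\item We have $|\ln M(n,\epsilon)-\Psi|\le K\ln n$ in each of the following cases:
\begin{itemize}
\item $\frac1n\le\epsilon\le1-\frac1n$;
\item $C_{1/2}<\Psi\le C_\beta$;
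\item $\epsilon\le\frac12$ and $\sup_{1/2\le\alpha<1}\psi_\alpha=\Psi\ge C_{\alpha_0}$.
\end{itemize}
\end{enumerate}
\end{theorem}
The equality in the last case says that the rate is not below the critical rate.

The four bounds come in two pairs. The lower bound in (a) and the upper bound in (b) are proved for each order separately, using \eqref{eq:qU}. The other two use \eqref{eq:qL}, and they need the order at which the tilted exponent $h_\alpha$ equals $\eta$. We find that order by moving along a path of centers for the converse, and along a path of input distributions for achievability.

\subsection{The Code Ensemble}\label{sec:ensemble}
An ensemble with independent letters adds the fluctuation of the composition to that of the noise. We remove this fluctuation by conditioning on $\ell+2$ statistics. Let $k_0=2(\ell+3)^3$ and $k=ak_0+1$.

\begin{lemma}\label{lem:ensemble}
Let Assumption \ref{as} hold, let $\alpha\in[\frac12,\beta]$, and let $p_t\in\PP(\X_t)$ satisfy
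\begin{equation}\label{eq:slack}
\sum\nolimits_t\E_{p_t}[\rho_t]\le n\varrho-k\one .
\end{equation}
Let $\Delta_t$ be the function of Lemma \ref{lem:mean} for $(W_t,p_t)$. Let $f_t$ and $g_t$ be non-negative real functions on the support of $p_t$, with $g_t\le K_1(1+\Delta_t)$. Then there are a set $\mathcal I\subset\{1,\dots,n\}$ and a set $\mathcal T$ of words indexed by $\mathcal I$ such that $(\bigotimes_{t\in\mathcal I}p_t)(\mathcal T)\ge n^{-K}$ and every $x\in\mathcal T$ has the following properties.
\begin{enumerate}[(i)]
\item $x$ becomes admissible when it is completed by the letters $o_t$, $t\notin\mathcal I$.
\item $\Delta_t(x_t)\le6(1+a)\ln n$ for all $t\in\mathcal I$.
\item $\sum_{t\in\mathcal I}f_t(x_t)\le(1+\frac1n)\sum_{t=1}^n\E_{p_t}[f_t]$.
\item $\sum_{t\in\mathcal I}g_t(x_t)\ge\sum_{t=1}^n\E_{p_t}[g_t]-K\ln n$.
\end{enumerate}
\end{lemma}

\subsection{The Dispersion of Stationary Channels}\label{sec:dispersion}
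\begin{theorem}\label{thm:dispersion}
For a regular model and any sequence $\epsilon_n\in(0,1)$ with $\Phi^{-1}(\epsilon_n)=o(\sqrt n)$,
\[
\ln M(n,\epsilon_n)=nC_{1,W,\varrho}+\big(\sqrt{V_{\epsilon_n}}+o(1)\big)\sqrt n\,\Phi^{-1}(\epsilon_n)+O(\ln n).
\]
In particular, \eqref{eq:strassen} holds for every fixed $\epsilon\in(0,1)$, for both the average and the maximal error probability.
\end{theorem}
The $o(\sqrt n)$ term in \eqref{eq:strassen} cannot be replaced by $O(\ln n)$ in general. The exotic finite channels of \cite{ppv} have a term of order $n^{1/3}$. Theorem \ref{thm:main} captures such terms, because $\Psi$ retains the full dependence of the Augustin capacity on its order.

\section{Examples}\label{sec:examples}
We first show that a growth hypothesis is needed. We then verify it for common channel models and express their dispersions through capacity achieving inputs.

\subsection{A Jump at Order One}
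\begin{example}\label{ex:jump}
Let $\X=\{1,2,\dots\}$, $\rho(x)=\ln x$, and $\varrho>2$. Let the output be $x$ or an erasure, each with probability $\frac12$. Comparing $p$ with the distribution proportional to $x^{-3/2}$ bounds its entropy:
\[
H(p)\le\tfrac32\E_p[\rho]+\ln\sum\nolimits_xx^{-3/2}<\tfrac32\E_p[\rho]+1 .
\]
Since $I_\alpha(p;W)\le H(p)$, the Augustin capacity is finite at every order. Since $I_1(p;W)=\frac12H(p)$, we have $C_{1,W,\varrho}\le\frac34\varrho+\frac12<\varrho$.

Now let $\alpha>1$, and let $u_N$ be uniform on $\{1,\dots,N\}$. Taking $U$ noiseless in (F3) gives $I_\alpha(u_N;W)\ge\ln N-\frac\alpha{\alpha-1}\ln2$. Mix $u_N$, with weight $\varrho/\ln N$, with the point mass at $1$. The mixture satisfies the constraint. By concavity and letting $N\to\infty$, we get $C_{\alpha,W,\varrho}\ge\varrho$. Therefore
\[
\lim_{\alpha\downarrow1}C_{\alpha,W,\varrho}\ge\varrho>C_{1,W,\varrho}.
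\]
The conclusion of Theorem \ref{thm:main} fails here at first order. A code that spends its whole budget on one letter shows that $M(n,\frac12)\ge\lfloor e^{n\varrho}\rfloor$, whereas $\Psi=nC_{1,W,\varrho}$ for $\epsilon=\frac12$.
\end{example}

\subsection{Channels on Euclidean Spaces}
\begin{example}\label{ex:euclid}
Suppose that the outputs lie in $\mathbb R^d$ and have uniformly bounded densities $w(y|x)$. Suppose also that $\E[\|Y\|^s\,|\,x]$ is bounded by a polynomial in $|\rho(x)|$ for some $s>0$. Take $\bar q(y)\propto(1+\|y\|)^{-d-1}$ and $\phi=1+\frac s{d+1}$. Then
\[
e^{(\phi-1)D_\phi(W(x)\|\bar q)}=\E\big[(w(Y|x)/\bar q(Y))^{\phi-1}\big|x\big]
\]
is at most a constant multiple of $\E[(1+\|Y\|)^s|x]$, so \eqref{eq:growth} holds. The same argument applies to integer outputs. Hence Theorems \ref{thm:slope}, \ref{thm:main}, and \ref{thm:dispersion} apply to the following channels under any positive power or intensity constraint:
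\begin{itemize}
\item additive noise channels whose noise has a bounded density and a finite moment of some positive order;
\item block fading channels $Y=Hx+Z$ with any number of antennas, nondegenerate Gaussian noise, and a fading matrix that is unknown at both ends and has a finite moment of some positive order, where $n$ counts the fading blocks;
\item the discrete time Poisson channel.
\end{itemize}
\end{example}

For channels that depend continuously on the input, $V_-$ and $V_+$ have their familiar meaning. In the next lemma, $I_1$ and $V$ are extended to Borel input measures by replacing sums with integrals. The proof is in Appendix \ref{app:one}.

\begin{lemma}\label{lem:attain}
Consider a regular model in which $\X$ is a closed subset of a Euclidean space, $\rho$ is continuous, $|\rho|$ has compact sublevel sets, and $W$ is continuous in total variation. Then $V_-$ and $V_+$ are the minimum and the maximum of $V(p;W)$ over the Borel probability measures $p$ with $\E_p[\rho]\le\varrho$ and $I_1(p;W)=C_{1,W,\varrho}$.
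\end{lemma}

\begin{example}[Noncoherent Rayleigh fading]
Let the input be an amplitude $x\ge0$, let $\rho(x)=x^2$, and let $W(x)$ be the circularly symmetric complex Gaussian law with variance $1+x^2$. For each $\varrho>0$ the capacity achieving amplitude distribution $p^*$ is unique and has finite support \cite{ats}. By Example \ref{ex:euclid}, Lemma \ref{lem:attain}, and Theorem \ref{thm:dispersion}, for every $\epsilon\in(0,1)$,
\[
\ln M(n,\epsilon)=nI_1(p^*;W)+\sqrt{nV(p^*;W)}\,\Phi^{-1}(\epsilon)+o(\sqrt n).
\]
\end{example}

\section{Discussion}
The Augustin capacity was introduced to describe exponentially small probabilities. Under Assumption \ref{as}, it also determines the maximal code size at fixed error probabilities, up to a polynomial factor. The conversion between the two regimes consists of replacing $e^{-\eta}$ by $\Phi(-\sqrt{2\eta})$. The Augustin centers of orders near one supply the reference measures for the converse. They exist whether or not any input distribution is optimal, which is why no compactness is needed.

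We have not determined the coefficient of $\ln n$, and our bounds need not agree below the critical rate. Example \ref{ex:jump} shows that linear growth in the cost cannot be allowed in general. We have not treated growth rates between logarithmic and linear.

\appendix
\subsection{Proofs of the Lemmas on Tail Probabilities}\label{app:tails}
\begin{proof}[Proof of Lemma \ref{lem:sum}]
Write $\sigma=\sigma_\theta$, $s=\Lambda'(\theta)$, $z=\sqrt{2h}$, and $h(u)=u\Lambda'(u)-\Lambda(u)$. Let $\E_\theta$ denote the tilted expectation. For any event $\mathcal E$,
\begin{equation}\label{eq:change}
e^h\Prob[\mathcal E]=\E_\theta\big[e^{-\theta(S-s)};\mathcal E\big],\qquad\text{and}\qquad e^hG(h)=m(z).
\end{equation}

\emph{Step 1: Comparison of $z$ with $\theta\sigma$.}
We have $z^2=\int_0^\theta2u\sigma_u^2\,\dd u$. Since $|\Lambda'''(u)|\le T_u$, the function $\ln(\sigma_u^2\vee1)$ is $b$-Lipschitz. Hence $z\le\theta(\sigma\vee1)e^{b\theta/2}$.

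If $\sigma\ge12b$, then also $\sigma_u^2\ge\sigma^2e^{-b(\theta-u)}$ whenever $0\le\theta-u\le1/b$. For $b\theta\le1$ this gives $z^2\ge\theta^2\sigma^2e^{-b\theta}$. For $b\theta>1$ it gives $z^2\ge\sigma^2\theta/(eb)\ge\theta^2\sigma^2e^{-b\theta}$. Because $m(y)$ decreases and $y\,m(y)$ increases,
\begin{equation}\label{eq:mz}
m(z)\ge e^{-b\theta/2}m(\theta(\sigma\vee1)),\qquad\text{and}\qquad m(z)\le e^{b\theta/2}m(\theta\sigma)\ \text{ if }\sigma\ge12b .
\end{equation}

\emph{Step 2: The case $\sigma\ge12b$.}
Put $y=\theta\sigma$ and $\delta=b/\sigma\in[n^{-1/2},\frac1{12}]$, so that $y\delta=b\theta$. By the Berry-Esseen theorem \cite{shevtsova}, the tilted distribution function of $(S-s)/\sigma$ differs from $\Phi$ by at most $0.56\,T_\theta/\sigma^3\le\delta$. So the tilted expectation of a function of $(S-s)/\sigma$ differs from its Gaussian expectation by at most $\delta$ times the total variation of the function. We also have
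\[
\Phi(12\delta)-\Phi(\delta/2)\ge11.5\,\delta\,\Phi'(1)\ge2.7\delta .
\]

Apply this to the function that equals $e^{-yv}$ for $v>12\delta$ and vanishes elsewhere. Its total variation is at most $2e^{-12b\theta}$. With \eqref{eq:change} and \eqref{eq:mz} we get
\begin{align*}
e^h\Prob[S>s+12b]
&\le\int_{\delta/2}^\infty e^{-yv}\Phi'(v)\,\dd v-(2.7-2)\,\delta e^{-12b\theta}\\
&\le e^{-b\theta/2}m(y)-0.7\,\delta e^{-12b\theta}
\ \le\ m(z)-0.7\,\delta e^{-12b\theta}.
\end{align*}
This implies \eqref{eq:U}.

Next use the function that equals $e^{-yv}\wedge e^{y\delta/2}$ for $v>-12\delta$ and vanishes elsewhere. Its total variation is at most $2e^{b\theta/2}$. Therefore
\[
e^h\Prob[S>s-12b]\ge e^{b\theta/2}\Big[0.7\delta+\int_0^\infty e^{-yv}\Phi'(v-\delta/2)\,\dd v\Big].
\]
Since $\Phi'(v-\delta/2)\ge\Phi'(v)$ for $v\ge\delta/4$, the integral is at least $m(y)-0.1\delta$. By \eqref{eq:mz},
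\begin{equation}\label{eq:Lbig}
\Prob[S>s-12b]\ge G(h)+0.6\,n^{-1/2}e^{-h}\qquad\text{if }\sigma\ge12b .
\end{equation}

\emph{Step 3: Proof of \eqref{eq:U} when $\sigma<12b$.}
Chebyshev's inequality and \eqref{eq:change} give $e^h\Prob[S>s+24b]\le\frac14e^{-24b\theta}$. By \eqref{eq:mz}, $m(z)\ge e^{-b\theta/2}m(12b\theta)\ge\frac12e^{-24b\theta}$. These two bounds imply \eqref{eq:U}.

\emph{Step 4: Proof of \eqref{eq:L}.}
Let $u$ be the smallest point of $[0,\theta]$ with $\Lambda'(u)\ge s-24b$. Either $u=0$ or $\Lambda'(u)=s-24b$. In both cases
\[
h-h(u)=\int_u^\theta v\Lambda''(v)\,\dd v\ge24bu .
\]
If $\sigma_u\ge12b$, then \eqref{eq:Lbig}, applied at $u$, implies \eqref{eq:L}. Otherwise, the event $|S-\Lambda'(u)|\le24b$ has probability at least $\frac34$ under the tilt $u$. Then
\[
\Prob[S\ge s-48b]\ge\tfrac34e^{-h(u)-24bu}\ge\tfrac34e^{-h}\ge G(h)+\tfrac14e^{-h}.\qedhere
\]
\end{proof}

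\begin{proof}[Proof of Lemma \ref{lem:moment}]
Let $Z(v)=\E_w[e^{(v-1)\xi}]$. By (F1), $Z(v)\le e^{(\gamma-1)d}$ for $v\in[0,\gamma]$, and $Z(u)\ge e^{-d}$. Hence
\[
\E_{w_u^q}[e^{\kappa|\xi|}]\le\frac{Z(u+\kappa)+Z(u-\kappa)}{Z(u)}\le2e^{\gamma d}\le2e^{\phi d}.
\]
It follows that $w_u^q[\kappa|\xi|>\phi d+v]\le2e^{-v}$ for $v\ge0$, which gives the moment bounds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quantile}]
We apply Lemma \ref{lem:sum} to $\varsigma S$ under $w$. Tilting by $u$ produces $w_{1+\varsigma u}^q$, and $\Lambda(u)=\varsigma u\,d_{1+\varsigma u}$. Let $\theta=|\alpha-1|$. Let $\bar\theta=1-\kappa$ if $\varsigma=-1$, and $\bar\theta=\gamma-\kappa-1$ if $\varsigma=1$. Then $\theta\le\bar\theta$ and $\kappa\le\bar\theta\le\phi$.

By Lemma \ref{lem:moment} there is a $b_0=K\ln n$ with the following properties under every tilt $u\in[0,\bar\theta]$. Each summand has variance at most $b_0^2$, and its deviations larger than $b_0$ contribute at most $1/n$ to its third absolute central moment. Thus $T_u\le b_0\sigma_u^2+1$, and Lemma \ref{lem:sum} applies on $[0,\bar\theta]$ with $b=b_0+1$. Note that $e^{-24b\bar\theta}\ge n^{-K}$. Inequality \eqref{eq:qL} is now \eqref{eq:L}.

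For \eqref{eq:qU}, note that $\varsigma(d_\alpha+\frac\eta{\alpha-1})=(\Lambda(\theta)+\eta)/\theta$, and let $h(u)=u\Lambda'(u)-\Lambda(u)$. Suppose first that $\eta\le h(\bar\theta)$, and choose $u\in[0,\bar\theta]$ with $h(u)=\eta$. Convexity gives $\Lambda(\theta)\ge\theta\Lambda'(u)-\eta$, that is, $\Lambda'(u)\le(\Lambda(\theta)+\eta)/\theta$. So \eqref{eq:U} at $u$ gives \eqref{eq:qU}.

If $\eta>h(\bar\theta)$, then $(\Lambda(u)+\eta)/u$ decreases on $(0,\bar\theta]$. The Chernoff bound at $\bar\theta$ then bounds the left side of \eqref{eq:qU} by $n^{-\kappa K_2}e^{-\eta}$. Since $\eta\le n^2$, we have $m(\sqrt{2\eta})\ge m(1)/(\sqrt2\,n)\ge1/(6n)$. Hence \eqref{eq:qU} holds for $K_2$ large enough.
\end{proof}

\subsection{Proofs of the Results Around Order One}\label{app:one}
\begin{proof}[Proof of Lemma \ref{lem:mean}]
The claims on $\gamma$ follow from $\gamma-1\ge\frac12(1-\frac1\phi)$ and $\gamma-\alpha=1-\frac\alpha\phi\ge4\kappa$.

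Write $q=q_{\alpha,p}$ and $w=W(x)$ for $x$ in the support of $p$. Then $w\ll q$ and $w\ll\bar q$. Define
\[
F(x)=e^{(1-\alpha)D_\alpha(w\|q)}\int_{\{q>0\}}(w/q)^\alpha\,\bar q .
\]
By \eqref{eq:fixed}, $\E_p[F]=\bar q(\{q>0\})\le1$. On $\{w>0\}$,
\[
w^\gamma q^{1-\gamma}=\big[(w/q)^\alpha\bar q\big]^{1-1/\phi}\big[w^\phi\bar q^{\,1-\phi}\big]^{1/\phi}.
\]
H\"older's inequality therefore gives
\[
\alpha\Delta(x)\le\ln F(x)+(\alpha-1)D_\alpha(w\|q)+D_\phi(w\|\bar q).
\]
Since $0\le D_\alpha(w\|q)\le\Delta(x)$, it follows that $(1\wedge\alpha)\Delta\le\ln F+a\ln(2+|\rho|)$. Hence $e^{\Delta/2}\le F\,(2+|\rho|)^a$. Raising this to the power $\frac1{1+a}$ and using H\"older's inequality again,
\[
\E_p\big[e^{\Delta/(2+2a)}\big]\le(\E_p[F])^{\frac1{1+a}}\,(2+\E_p[|\rho|])^{\frac a{1+a}}\le2+\E_p[|\rho|].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:expansion}]
Write $q=q_{1,p}$. We first show that, for $\alpha>\frac12$,
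\begin{equation}\label{eq:sandwich}
D_{2-1/\alpha}(W\|q|p)\le I_\alpha(p;W)\le D_\alpha(W\|q|p).
\end{equation}
Inequalities of this form are known for conditional R\'enyi entropies \cite{tbh}. The upper bound holds by definition, and the case $\alpha=1$ is an identity. For the lower bound, let $U$ be a channel with $D_1(U\|W|p)<\infty$. Joint convexity of $D_1$ gives
\[
I_1(p;U)=D_1(U\|q|p)-D_1\big(\textstyle\sum_xp(x)U(x)\,\big\|\,q\big)\ge D_1(U\|q|p)-D_1(U\|W|p).
\]
Insert this in the extremum of (F3). The coefficient of $D_1(U\|W|p)$ becomes $\frac{2\alpha-1}{1-\alpha}$, which equals $\frac{\alpha'}{1-\alpha'}$ for $\alpha'=2-\frac1\alpha$. Now (F2) gives \eqref{eq:sandwich}.

Let $\Delta$ be the function of Lemma \ref{lem:mean} at order one. The function $(u-1)D_u(W(x)\|q)$ is the cumulant generating function of $\ln\frac{\dd W(x)}{\dd q}$, evaluated at $u-1$. By Lemma \ref{lem:moment}, its second and third derivatives are bounded in absolute value by $K(1+\Delta(x))^3$ for $|u-1|\le\kappa$. By Lemma \ref{lem:mean}, $\E_p[(1+\Delta)^3]\le K(1+\E_p[|\rho|])$. This bounds $V(p;W)$, and Taylor's theorem gives
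\[
\big|D_u(W\|q|p)-I_1(p;W)-\tfrac{u-1}2V(p;W)\big|\le K(u-1)^2(1+\E_p[|\rho|]).
\]
Use this for $u=\alpha$ and for $u=2-\frac1\alpha=\alpha-\frac{(\alpha-1)^2}\alpha$ in \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slope}]
Write $C=C_{1,W,\varrho}$. By Lemma \ref{lem:expansion}, $V(p;W)$ is bounded on the constraint set, and as $s\downarrow0$,
\begin{align*}
\tfrac1s\big(C_{1+s,W,\varrho}-C\big)&=\sup\nolimits_p\big[\tfrac12V(p;W)-\tfrac1s(C-I_1(p;W))\big]+O(s),\\
\tfrac1s\big(C-C_{1-s,W,\varrho}\big)&=\inf\nolimits_p\big[\tfrac12V(p;W)+\tfrac1s(C-I_1(p;W))\big]+O(s).
\end{align*}
For any fixed $\delta>0$ and small $s$, only $p\in\mathcal A_\delta$ matter in these extrema. Conversely, the penalty term is at most $s$ on $\mathcal A_{s^2}$. So the two expressions converge to $V_+/2$ and $V_-/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:attain}]
The set $\mathcal B$ of Borel probability measures with $\E_p[\rho]\le\varrho$ is weakly compact. Its finitely supported members are dense: first make the constraint strict by mixing with a strictly feasible distribution, and then take empirical measures. It therefore suffices to show that $I_1(\cdot;W)$ and $V(\cdot;W)$ are weakly continuous on $\mathcal B$.

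Let $X\sim p$, and let $Y,Y'$ be conditionally independent outputs. Let $\imath$ and $\imath'$ be the values of $\ln\frac{\dd W(X)}{\dd q_{1,p}}$ at $Y$ and $Y'$. Then $I_1(p;W)=\E[\imath]$ and $V(p;W)=\frac12\E[(\imath-\imath')^2]$.

If $p_j\to p$ in $\mathcal B$, realize $X_j\to X$ almost surely. Then $W(X_j)\to W(X)$ almost surely and $q_{1,p_j}\to q_{1,p}$, both in total variation. Their densities with respect to $\bar q$ converge in $L^1(\bar q)$, and the limit densities are almost surely positive at $Y$ and $Y'$. Hence $(\imath_j,\imath_j')$ converges in distribution to $(\imath,\imath')$.

It remains to bound third moments uniformly on $\mathcal B$. Both $-\imath$ and $\ln\frac{\bar q}{q_{1,p}}(Y)$ exceed $v$ with probability at most $e^{-v}$. Moreover, $\imath=\ln\frac{W(X)}{\bar q}(Y)+\ln\frac{\bar q}{q_{1,p}}(Y)$. By Lemma \ref{lem:moment} and \eqref{eq:growth}, the first term has third absolute moment at most $K(1+|\varrho|)$. So $\E[|\imath|^3]$ is bounded on $\mathcal B$, and the first two moments converge.
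\end{proof}

\subsection{Proofs of the Results on the Code Size}\label{app:size}
\begin{proof}[Proof of Lemma \ref{lem:ensemble}]
We use the following theorem of Stromquist and Woodall \cite{sw}. Given $r$ finite non-atomic measures on an interval and $\lambda\in[0,1]$, some union of at most $r$ subintervals carries the fraction $\lambda$ of each measure.

\emph{Step 1: Truncation.}
Call a letter \emph{good} at time $t$ if $|\rho_t|\le n^3$ and $\Delta_t\le6(1+a)\ln n$. By Lemma \ref{lem:mean} and Markov's inequality, the $p_t$-probabilities of the other letters sum over $t$ to at most $K/n^2$. Let $p_t'$ be $p_t$ conditioned on the good letters. Then $p_t'\le(1+K/n^2)p_t$, and $\bigotimes_{t\in\mathcal I}p_t'\le2\bigotimes_{t\in\mathcal I}p_t$ for every $\mathcal I$.

Lemma \ref{lem:mean} also gives $\sum_t\E_{p_t}[g_t^2]\le Kn$. By the Cauchy-Schwarz inequality, $\sum_t\E_{p_t'}[g_t]\ge\sum_t\E_{p_t}[g_t]-K$.

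\emph{Step 2: Averaging over many words.}
Draw $N=n^9$ independent words from $\bigotimes_tp_t'$. Attach to each word the vector $(\sum_t\rho_t,\sum_tf_t,\sum_tg_t)\in\mathbb R^{\ell+2}$, and let $(\bar\rho,\bar f,\bar g)$ be the average of these $N$ vectors. Consider the event
\begin{equation}\label{eq:event}
\bar\rho\le n\varrho-(k-1)\one,\qquad
\bar f\le(1+\tfrac1n)\sum\nolimits_t\E_{p_t}[f_t],\qquad
\bar g\ge\sum\nolimits_t\E_{p_t'}[g_t]-1 .
\end{equation}
By Markov's inequality, the second condition fails with probability at most $\frac{1+K/n^2}{1+1/n}\le1-\frac1{2n}$. The components of $\bar\rho$ and $\bar g$ have variance at most $n\cdot n^6/N$, and $\E[\bar\rho]\le n\varrho-(k-\frac12)\one$. So the other two conditions fail with probability at most $K/n^2$. Thus \eqref{eq:event} has probability at least $\frac1{4n}$.

\emph{Step 3: Splicing.}
Suppose that \eqref{eq:event} occurs. By Carath\'eodory's theorem, $(\bar\rho,\bar f,\bar g)$ is a convex combination of the vectors of $\ell+3$ of the words, with weights $\lambda_1,\dots,\lambda_{\ell+3}$. Each of these words and each of the $\ell+2$ statistics define a measure on $[0,n]$, whose density on $(t-1,t)$ is the value of the statistic at the $t$-th letter.

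Apply the Stromquist-Woodall theorem $\ell+2$ times to these $(\ell+2)(\ell+3)$ measures, each time to the concatenation of what remains of $[0,n]$. This partitions $[0,n]$, with at most $k_0$ cut points, into sets $\mathcal S_1,\dots,\mathcal S_{\ell+3}$ such that $\mathcal S_i$ carries the fraction $\lambda_i$ of every measure.

Call the position $t$ \emph{void} if $(t-1,t)$ contains a cut point. At any other position, take the letter of the $i$-th chosen word, where $(t-1,t)\subset\mathcal S_i$. Integrating the densities of the $i$-th word over $\mathcal S_i$ and summing over $i$ gives exactly $(\bar\rho,\bar f,\bar g)$. The statistics are non-negative, $g_t\le K\ln n$ on good letters, and at most $k_0$ positions are void. Hence the spliced word satisfies (ii), (iii), and (iv), with $\mathcal I$ the set of positions that are not void. It satisfies (i) because the letters $o_t$ add at most $ak_0=k-1$ to each cost.

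\emph{Step 4: Fixing the pattern.}
The pattern of a splice assigns to each position either ``void'' or one of the $N$ words, and it has at most $2k_0+1$ runs. There are at most $(n(N+1))^{2k_0+1}$ such patterns. So some fixed pattern yields a word satisfying (i)--(iv) with probability at least $n^{-K}$. For a fixed pattern the spliced word has law $\bigotimes_{t\in\mathcal I}p_t'$. Step 1 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $G(\eta)\le e^{-\eta}$, we have $\eta\le n^2$. For a word $x$ we write $w=\bigotimes_tW_t(x_t)$ and use the abbreviations \eqref{eq:abbr}.

In both converses we use the centers of (F6) after replacing each factor $q_t$ by $(1-\frac1n)q_t+\frac1n\bar q_t$. We call these the \emph{modified centers}. Every letter of an admissible word has $|\rho_t|\le an$. So, by (F1), the modified center of order $\alpha$ satisfies
\begin{equation}\label{eq:modified}
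\sum\nolimits_tD_\alpha(W_t(x_t)\|q_t)\le C_\alpha+2,\qquad D_\phi(W_t(x_t)\|q_t)\le K\ln n
\end{equation}
for every admissible word.

\medskip
\emph{Upper bound in (b).}
Fix $\alpha\in(1,\beta]$, and let $q$ be the modified center of order $\alpha$. Lemma \ref{lem:quantile} applies with $\gamma=\phi$. Let $\tau=\psi_\alpha-\eta+2+K_2\ln n$, so that $\tau\ge d_\alpha+\frac\eta{\alpha-1}+K_2\ln n$. For a codeword with decoding set $\mathcal D$, \eqref{eq:qU} gives
\[
w(\mathcal D)\le w[S>\tau]+e^\tau q(\mathcal D)\le1-\epsilon-n^{-K_2}e^{-\eta}+e^\tau q(\mathcal D).
\]
Averaging over the $M$ messages gives $n^{-K_2}e^{-\eta}\le e^\tau/M$. Thus $\ln M\le\psi_\alpha+K\ln n$.

\medskip
\emph{Upper bound in (a).}
By (F5), choose orders $\alpha_0<\alpha_1<\dots<\alpha_J=1$ with $C_{\alpha_{j+1}}-C_{\alpha_j}\le1$ and $J\le C_1+1\le Kn$. Let $\bigotimes_tc_{j,t}$ be the modified center of order $\alpha_{(j+1)\wedge J}$. For $\alpha=(1-u)\alpha_j+u\alpha_{j+1}$ with $u\in[0,1]$, define
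\[
q^{(\alpha)}=\bigotimes\nolimits_t\big[(1-u)c_{j,t}+u\,c_{j+1,t}\big].
\]
Both centers in this formula have order at least $\alpha$, and the corresponding capacities are at most $C_\alpha+2$. By (F1) and \eqref{eq:modified}, every admissible word satisfies $D_\alpha(w\|q^{(\alpha)})\le C_\alpha+4$, and Lemma \ref{lem:quantile} applies with $\gamma=\phi$.

Expand the product defining $q^{(\alpha)}$, and group the terms by the number of factors $c_{j+1,t}$. This writes $q^{(\alpha)}$ as a mixture of $n+1$ probability measures that depend on $j$ but not on $u$. Let $\mu$ be the sum of these measures over all $j$. Then $q^{(\alpha)}\le\mu$ for all $\alpha\in[\alpha_0,1]$, and $\mu$ has total mass $J(n+1)\le Kn^2$.

Fix a codeword, and compute $d_\alpha,h_\alpha,r_\alpha$ with $q=q^{(\alpha)}$. The function $h_\alpha$ vanishes at $\alpha=1$, and it is continuous on $[\alpha_0,1]$. Continuity follows from dominated convergence, since for each factor
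\[
w_t^\alpha q_t^{1-\alpha}\big(1+|\ln\tfrac{w_t}{q_t}|\big)\le K\big(q_t+w_t^\phi q_t^{1-\phi}\big)\le K\Big(\sum\nolimits_jc_{j,t}+w_t^\phi(\bar q_t/n)^{1-\phi}\Big).
\]
There are two cases.
\begin{itemize}
\item If $h_\alpha=\eta$ for some $\alpha\in[\alpha_0,1]$, select such an $\alpha$. If $\alpha<1$, then \eqref{eq:tilt} gives $r_\alpha\le\psi_\alpha+4\le\Psi+4$. If $\alpha=1$, then $\eta=0$ and $r_1\le C_1+4=\Psi+4$.
\item Otherwise $h_{\alpha_0}<\eta$. Select $\alpha=\alpha_0$, for which $r_\alpha\le d_\alpha\le C_{\alpha_0}+4$.
\end{itemize}
In both cases $h_\alpha\le\eta$ and $r_\alpha\le r$, where $r=(\Psi\vee C_{\alpha_0})+4$. Put $\tau=r_\alpha-h_\alpha+K_2\ln n$. For the decoding set $\mathcal D$ of the codeword, $w(\mathcal D^c)\ge w[S\le\tau]-e^\tau\mu(\mathcal D)$. By \eqref{eq:qL} and the monotonicity of $m$,
\[
e^\eta w(\mathcal D^c)\ge e^{h_\alpha}w(\mathcal D^c)\ge m(\sqrt{2\eta})+n^{-K_2}-n^{K_2}e^r\mu(\mathcal D).
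\]
The last bound no longer involves the selected order. Average it over the messages, and use $e^\eta\epsilon=m(\sqrt{2\eta})$. The result is $M\le Kn^{2K_2+2}e^r$.

\medskip
\emph{The random code.}
Let $p_1,\dots,p_n$ satisfy the constraint in (F5). Replace each $p_t$ by its mixture with the point mass at $o_t$, giving the latter weight $ak/n$. The new distributions satisfy \eqref{eq:slack}. By concavity, $\sum_tI_\alpha(p_t;W_t)$ decreases by at most $\frac{ak}nC_\phi\le K$. Hence for each $\alpha\in[\frac12,\beta]$ there are distributions satisfying \eqref{eq:slack} and
\begin{equation}\label{eq:near}
\sum\nolimits_tI_\alpha(p_t;W_t)>C_\alpha-K .
\end{equation}

Given such distributions and functions $f_t,g_t$, let $\mathcal I$ and $\mathcal T$ be as in Lemma \ref{lem:ensemble}. Draw $M$ codewords independently from $\bigotimes_{t\in\mathcal I}p_t$ conditioned on $\mathcal T$, and complete them by the letters $o_t$. The decoder ignores the positions outside $\mathcal I$. From now on, $w$, $q=\bigotimes_{t\in\mathcal I}q_{\alpha,p_t}$, and the quantities \eqref{eq:abbr} refer to the positions in $\mathcal I$. By Lemma \ref{lem:mean} and Lemma \ref{lem:ensemble}(ii), Lemma \ref{lem:quantile} applies to every word in $\mathcal T$.

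The decoder maximizes
\[
\jmath(x;y)=\ln\tfrac{\dd w_\alpha^q}{\dd q}(y)=\alpha S+(1-\alpha)d_\alpha=r_\alpha+\alpha(S-r_\alpha+h_\alpha).
\]
By \eqref{eq:fixed}, the mean of $e^{\jmath(\cdot;y)}$ under $\bigotimes_{t\in\mathcal I}p_t$ is one for $q$-almost every $y$. Its mean under the conditioned law is therefore at most $n^K$. By the union bound and Markov's inequality, the error probability given the sent word $x$ and the output $y$ is at most
\begin{equation}\label{eq:rcu}
1\wedge Mn^Ke^{-\jmath(x;y)} .
\end{equation}
It suffices to show that the mean of \eqref{eq:rcu} under $w$ is at most $\epsilon$ for every $x\in\mathcal T$. If the required size is below one, there is nothing to prove.

\medskip
\emph{Lower bound in (a).}
Fix $\alpha\in[\frac12,1)$. Take $f_t=0$ and $g_t=D_\alpha(W_t(\cdot)\|q_{\alpha,p_t})\le\Delta_t$. Then $d_\alpha\ge C_\alpha-K\ln n$ on $\mathcal T$. Let $\tau=d_\alpha-\frac\eta{1-\alpha}-K_2\ln n$. Since $0\le2\alpha-1\le1$, on the event $S\ge\tau$ we have
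\[
e^{-\jmath}\le e^{(\alpha-1)(S-d_\alpha)}\,e^{-(2\alpha-1)\tau-2(1-\alpha)d_\alpha}
\le e^{(\alpha-1)(S-d_\alpha)}\,n^{K}e^{-\psi_\alpha-\eta}.
\]
The first factor has mean one under $w$. Using \eqref{eq:qU} for the event $S<\tau$, the mean of \eqref{eq:rcu} is at most
\[
\epsilon-n^{-K_2}e^{-\eta}+Mn^Ke^{-\psi_\alpha-\eta}.
\]
This is at most $\epsilon$ whenever $\ln M\le\psi_\alpha-(K+K_2)\ln n$.

\medskip
\emph{Lower bound in (b).}
Both sides of \eqref{eq:near} are continuous in $\alpha$ on $[1,\beta]$. So distributions that satisfy \eqref{eq:near} at one order also satisfy it nearby. Take a finite cover of $[1,\beta]$ by such neighborhoods and a subordinate partition of unity. By concavity, we obtain distributions $p_t^{(\alpha)}$ on fixed finite sets that depend continuously on $\alpha$ and satisfy \eqref{eq:slack} and \eqref{eq:near}. Define
\[
H(\alpha)=\sum\nolimits_tD_1\big((W_t)_\alpha^{q_{\alpha,p_t}}\big\|W_t\big|p_t\big)\qquad\text{with }p_t=p_t^{(\alpha)} .
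\]
Then $H(1)=0$, and $H$ is continuous. Indeed, by (F4), $F(\alpha,p)=(\alpha-1)I_\alpha(p;W_t)$ is convex and differentiable in $\alpha$ and continuous in $p$. So $F$ and $\partial_\alpha F$ are jointly continuous by \cite[Thms. 10.8 and 25.7]{rock}. The $t$-th summand of $H$ equals $(\alpha-1)\partial_\alpha F-F$.

Let $\eta'=\eta/(1+\frac1n)$, which is positive. If $H$ takes the value $\eta'$ on $(1,\beta]$, select such an $\alpha$. Otherwise $H(\beta)<\eta'$, and we select $\alpha=\beta$. For this order and $p_t=p_t^{(\alpha)}$, let $f_t(x)$ and $g_t(x)$ be the Kullback-Leibler divergences of $(W_t)_\alpha^{q_{\alpha,p_t}}(x)$ from $W_t(x)$ and from $q_{\alpha,p_t}$, respectively. Lemma \ref{lem:moment} gives $g_t\le K_1(1+\Delta_t)$. By \eqref{eq:tilt}, \eqref{eq:near}, and $C_\beta\le Kn$,
\[
\sum\nolimits_t\E_{p_t}[g_t]\ge C_\alpha+\tfrac\alpha{\alpha-1}H(\alpha)-K\ge(1-\tfrac1n)(\Psi\wedge C_\beta)-K\ge(\Psi\wedge C_\beta)-K .
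\]
Hence every word in $\mathcal T$ has $h_\alpha\le\eta$ and $r_\alpha\ge(\Psi\wedge C_\beta)-K\ln n$.

Put $\tau=(\Psi\wedge C_\beta)-(K+\beta K_2)\ln n$. Since $e^{-h}\ge2G(h)$ and $G(\eta)=1-\epsilon$, \eqref{eq:qL} gives
\[
w[\jmath\ge\tau]\ge(1+2n^{-K_2})G(h_\alpha)\ge(1+2n^{-K_2})(1-\epsilon).
\]
By \eqref{eq:rcu}, the probability of correct decoding is at least $w[\jmath\ge\tau]\,(1-Mn^Ke^{-\tau})$. This is at least $1-\epsilon$ whenever $Mn^Ke^{-\tau}\le n^{-K_2}$, because $(1+2v)(1-v)\ge1$ for $v\in[0,\frac12]$.

\medskip
\emph{Part (c).}
For $\alpha<\frac12$ we have $\psi_\alpha\le C_\alpha\le C_{1/2}=\psi_{1/2}+\eta$. For $\alpha>\beta$ we have $\psi_\alpha\ge C_\beta+\eta$, and $C_\beta=\psi_\beta-\frac\beta{\beta-1}\eta$. In the first case $\eta\le\ln n$, so these relations put all the bounds in (a) and (b) within $K\ln n$ of $\Psi$. In the second case they show that restricting the orders to $[\frac12,\beta]$ does not change $\Psi$, so the bounds match. The third case is immediate from (a).
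\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dispersion}]
We may assume that all $\epsilon_n$ lie on the same side of $\frac12$, and we write $V=V_{\epsilon_n}$ and $C=C_{1,W,\varrho}$. For $\eta=0$ the claim is Theorem \ref{thm:main}(a). Otherwise $0<\eta=o(n)$.

Parametrize the orders on the relevant side of one by $s=|\alpha-1|/\alpha$, and let $c(s)=|C_{\alpha,W,\varrho}-C|$. The function $c$ is nondecreasing, and $c(s)=(V/2+o(1))s$ as $s\downarrow0$ by Theorem \ref{thm:slope}. On either side,
\[
|\Psi-nC|=\inf\nolimits_s\big[n\,c(s)+\eta/s\big].
\]
Taking $s$ to be a fixed multiple of $\sqrt{\eta/n}$, and then optimizing the multiple, bounds the infimum above by $(\sqrt{2V}+o(1))\sqrt{n\eta}$. For $0<V'<V$ there is an $s_0>0$ with $c(s)\ge V'(s\wedge s_0)/2$ for all $s$. This bounds the infimum below by $\sqrt{2V'n\eta}\wedge(nV's_0/2)$. Hence
\[
\Psi=nC+(\sqrt V+o(1))\sqrt n\,\Phi^{-1}(\epsilon_n).
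\]
The same holds when the orders are restricted to $[\frac12,\beta]$.

It remains to handle the terms $C_{\alpha_0}$ and $C_\beta$ in Theorem \ref{thm:main}. If $V>0$, the relevant one differs from $nC$ by a positive multiple of $n$, so it is inactive for large $n$. If $V=0$, the bounds $\Psi\vee C_{\alpha_0}\le nC$ in (a) and $\Psi\wedge C_\beta\ge nC$ in (b) suffice. This proves the expansion.

Finally, let $\epsilon'<\epsilon$. A code with average error probability $\epsilon'$ has a subcode with maximal error probability at most $\epsilon$ that keeps a fraction $1-\epsilon'/\epsilon$ of the messages. Letting $\epsilon'\uparrow\epsilon$ gives \eqref{eq:strassen} for the maximal error probability.
\end{proof}

\end{document}
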